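# Differential Network Analysis for Contrasts of Several Groups: A Square-Root Law for the D-Trace Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Biological networks are often compared across more than two conditions, and the quantity of interest is then a contrast of $K$ precision matrices. For two groups, the D-trace loss estimates a sparse difference directly, from far fewer observations than variables. We ask when this is possible for a general contrast, with $n$ Gaussian observations of $p$ variables in each group. A loss of D-trace type exists for $K=3$ if and only if $3n\ge p+2$, and for $K\ge4$ if and only if $K(p-n)(p-n+1)<p(p+1)$. Thus the fraction $q=1-n/p$ by which a sample may fall short of the dimension is about $K^{-1/2}$. The same barrier applies to all estimators. For nearly proportional precision matrices, root-$n$ estimation of a single edge is possible if $q<1/(\sqrt K+1)$. It is impossible if $q>1/(\sqrt K-1)$, provided that the groups may differ enough in scale. Under eigenvalue bounds alone, the critical fraction is still of order $K^{-1/2}$. The positive results are attained by an explicit convex loss, whose lasso penalized minimizer estimates an $s$-sparse contrast at the rate $(s\log p/n)^{1/2}$.

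## 1. Introduction

Gene networks are often measured in dose-response, multi-tissue or factorial experiments. One then asks whether the network is linear in the dose, whether one tissue differs from the average of the others, or whether genotype and environment act additively. In a Gaussian graphical model, each of these questions concerns a contrast of precision matrices. More specifically, let $X_1,\ldots,X_K$ be independent $n\times p$ data matrices, the rows of $X_k$ being independent $N(0,\Omega_k^{-1})$ vectors. Given nonzero numbers $c_k$ that sum to zero, the target is
$$\Theta=c_1\Omega_1+\cdots+c_K\Omega_K .$$
For example, the three-way interaction in a $2^3$ design has $K=8$. A contrast can be sparse although every $\Omega_k$ and every difference $\Omega_k-\Omega_l$ is dense.

The case $K=2$ has been studied extensively. Zhao et al. (2014) showed that a sparse difference can be estimated without sparsity of either matrix. Yuan et al. (2017), building on Zhang & Zou (2014), did this with a convex quadratic function, the D-trace loss. Zhao et al. (2024) obtained a minimax rate when the difference has bounded $\ell_1$-norm. In these results the sample size needs to grow only like $\log p$ when the number of changes is fixed.

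For several groups, the joint estimators of Guo et al. (2011) and Danaher et al. (2014) use sparsity of the matrices or of their pairwise differences. The extension suggested by Yuan et al. (2017, §6), a sum of pairwise D-trace losses, also targets the pairwise differences. We have not found a published treatment in which only the contrast is sparse. The closest results concern regression with dense nuisance parameters. Gao & Wang (2022) eliminate a dense coefficient vector from a two-sample problem when the total sample size exceeds $p$. Kong & Valiant (2018) show that an unknown design covariance makes the estimation of explained variance much harder.

In this paper we determine, for all $K$, $n$ and $p$, whether a loss of D-trace type exists. It exists exactly when the null spaces of the $K$ data matrices lie on a common quadric. Two null spaces always do, which explains why the two-group problem is special. For $K\ge4$ the condition is, to first order, $n>p(1-K^{-1/2})$. We then show that this algebraic threshold governs the statistical problem. We construct an estimator that attains the two-group rate with $n<p$, and we prove lower bounds that hold for all procedures. The lower bounds reduce to a question in free probability: when do the differences of $K$ free Wishart variables determine the variables themselves?

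Section 2 introduces the loss and its computation. Section 3 gives the existence condition, the convergence rates and the lower bounds. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Methods

### 2.1. The loss function

Let $\mathcal S$ be the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\mathrm{tr}(AB^T)$. We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_1$ for the Frobenius, operator and entrywise $\ell_1$-norms. Throughout, $1\le n\le p$, $d=p-n$ and $S_k=X_k^TX_k$. Let $P_k$ be the orthogonal projection onto the $d$-dimensional null space of $X_k$.

As in score matching (Hyvärinen, 2005), we start from integration by parts. Let $V=(V_1,\ldots,V_K)$ be a polynomial vector field on the sample space, with each $V_k$ of size $n\times p$. Suppose that, for one statistic $D\in\mathcal S$,
$$X_k^TV_k+V_k^TX_k=2c_kD\qquad(k=1,\ldots,K).\tag{1}$$
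Then
$$E(\mathrm{div}\,V)=E\sum_k\mathrm{tr}(\Omega_kX_k^TV_k)=E\langle D,\Theta\rangle ,\tag{2}$$
which is an estimating equation free of nuisance parameters. For $\Theta=\Omega_1-\Omega_2$ and $U\in\mathcal S$, take $V_1=X_1US_2$ and $V_2=-X_2US_1$. Then $D=(S_1US_2+S_2US_1)/2$ and $\mathrm{div}\,V=n\langle U,S_2-S_1\rangle$, so (2) is the gradient equation of the D-trace loss.

In general, (1) forces $D$ to belong to
$$\mathcal D=\{D\in\mathcal S:\ P_kDP_k=0\ \text{ for all }k\},$$
the space of quadratic forms that vanish on all $K$ null spaces. Let $\Pi$ be the orthogonal projection of $\mathcal S$ onto $\mathcal D$, and set
$$V_k^U=c_k(X_kX_k^T)^{-1}X_k\,(\Pi U)\,(I+P_k).$$
This field satisfies (1) with $D=\Pi U$. We propose the convex quadratic loss
$$L(U)=\tfrac12\|\Pi U\|_F^2-\mathrm{div}\,V^U\tag{3}$$
and the estimator
$$\hat\Theta\in\mathop{\rm argmin}_{U\in\mathcal S}\ L(U)+\lambda\|U\|_1 .\tag{4}$$

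### 2.2. Computation

The space $\mathcal D$ is the kernel of the operator $\Psi(U)=\sum_kP_kUP_k$. Wherever $\Psi$ has locally constant rank, which is almost everywhere,
$$\partial\Pi=-\Pi(\partial\Psi)\Psi^+-\Psi^+(\partial\Psi)\Pi ,\tag{5}$$
where $\Psi^+$ is the Moore–Penrose inverse.Hence the linear term of (3) can be computed by linear algebra, in a number of operations polynomial in $p$. Problem (4) is then an ordinary lasso problem.

## 3. Theoretical Properties

### 3.1. The existence condition

We say that a function $\langle U,\Gamma U\rangle/2-\langle h,U\rangle$ is a *loss of D-trace type* if it has two properties. First, $\Gamma$ and $h$ are integrable statistics, with $\Gamma$ a nonnegative definite operator on $\mathcal S$. Second, for all positive definite $\Omega_1,\ldots,\Omega_K$, its expectation has the unique minimizer $\Theta$. The loss of Yuan et al. (2017) has these properties for $K=2$ and every $n\ge1$.

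**Theorem 1.** *A loss of D-trace type exists if and only if $\mathcal D\ne\{0\}$ almost surely. For $K=3$ this holds if and only if $3n\ge p+2$. For $K\ge4$ it holds if and only if*
$$K(p-n)(p-n+1)<p(p+1).$$
*In these cases $\Gamma$ and $h$ can be taken to be polynomials in the data.*

The answer does not depend on the coefficients $c_k$. For $p=100$ and $K=2,3,4,8,16$, the smallest admissible sample sizes are $1,34,51,65,76$.

### 3.2. Convergence rates

From now on the contrast is fixed, $p\to\infty$ and $d/p\to q\in(0,1)$. For $\kappa,M>1$, let $\mathcal C(\kappa,M)$ consist of all $(\Omega_1,\ldots,\Omega_K)$ such that
$$M^{-1}I\preceq\Omega_k\preceq MI,\qquad \omega_k\Omega_0\preceq\Omega_k\preceq\kappa\,\omega_k\Omega_0\qquad(k=1,\ldots,K)$$
for some positive definite $\Omega_0$ and some $\omega_k>0$. Thus $\kappa$ measures the departure from proportionality, and it imposes no restriction when $\kappa\ge M^2$. Even for $\kappa$ close to one, the pairwise differences can be dense and have Frobenius norm of order $p^{1/2}$. Let $J=e_1e_2^T+e_2e_1^T$ represent a single edge.

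**Theorem 2.** *Let $M>1$, and assume one of the following conditions:*

*(a) $q<1/(\sqrt K+1)$ and $\kappa\le\kappa_0$, where $\kappa_0>1$ depends only on $K$ and $q$;*

*(b) $q<\delta_0\kappa^{-2}/\sqrt K$, where $\delta_0>0$ is an absolute constant.*

*Then there are constants $C,\delta>0$ such that the following statements hold for large $p$, uniformly over $\mathcal C(\kappa,M)$.*

*(i) Suppose that $\Theta$ has at most $s\le\delta p$ nonzero entries and that $\lambda\ge C(\log p/n)^{1/2}$. With probability at least $1-1/p$, a minimizer in (4) exists, and every minimizer satisfies*
$$\|\hat\Theta-\Theta\|_F\le C\lambda s^{1/2}.$$

*(ii) If $\Theta=\theta J$, then the minimizer $\hat\theta$ of $\vartheta\mapsto L(\vartheta J)$ satisfies*
$$\mathrm{pr}(|\hat\theta-\theta|>tn^{-1/2})\le2e^{-\delta t^2}+e^{-\delta p}\qquad(0<t\le\delta p^{1/2}).$$

No irrepresentability condition and no bound on $\|\Theta\|_1$ is needed.

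### 3.3. Lower bounds

Theorem 1 rules out only one kind of procedure, whereas the next theorem applies to all. Let $\mathcal C_\pm(t)$ be the set of members of $\mathcal C(\kappa,M)$ with $\Theta=\pm tp^{-1/2}J$.

**Theorem 3.** *Let $\kappa>1$, and assume one of the following conditions:*

*(a) $q>1/(\sqrt K-1)$ and $M\ge M_0$, where $M_0$ depends only on $q$ and the contrast;*

*(b) $q\ge60/\sqrt K$ and $M>1$;*

*(c) $K\ge3$, $q>2/3$ and $M>1$.*

*Then, for every $t>0$,*
$$\inf_\phi\Big\{\sup_{\mathcal C_-(t)}E\phi+\sup_{\mathcal C_+(t)}E(1-\phi)\Big\}\to1,$$
*where the infimum is over all tests. In particular, no estimator is uniformly root-$n$ consistent, even if $\Theta$ is known to be a multiple of $J$.*

Parts (a) of Theorems 2 and 3 apply to the same classes, those with $\kappa$ close to one and $M$ large. They place the critical value of $n/p$ between
$$1-\frac1{\sqrt K-1}\quad\text{and}\quad1-\frac1{\sqrt K+1}.$$
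This interval contains the threshold $1-1/\sqrt K$ of Theorem 1. Parts (b) show that, in every fixed class $\mathcal C(\kappa,M)$, the critical value of $1-n/p$ is of order $K^{-1/2}$. Part (c) shows that, for every contrast of three or more groups, root-$n$ estimation requires a sample size proportional to $p$.

## 4. Discussion

The results leave three gaps. First, we do not settle root-$n$ estimability for $1/(\sqrt K+1)\le q\le1/(\sqrt K-1)$ in general, and for arbitrary $\kappa$ and $M$ we find only the order of the threshold. We conjecture that for $K\ge4$ it is exactly $K^{-1/2}$ in every class. Second, Theorem 3 shows that the root-$n$ rate fails but does not identify the slower rate. Third, the arguments use Gaussianity, whereas the two-group D-trace loss needs only tail conditions.

For the design of experiments, the results show that sparsity of an interaction is a much weaker assumption than sparsity of the pairwise differences. When $n$ is far below $p$, root-$n$ inference on an interaction network requires some further structure.

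## Appendix: Technical proofs

### Preliminary results

The symbols $C$ and $\delta$ denote positive constants that may depend on $q,\kappa,M$ and the contrast, and may change between occurrences. An event is *overwhelming* if its probability is at least $1-e^{-\delta p}$ for large $p$, uniformly over the class. We use Gaussian concentration and the standard bounds on the singular values of Gaussian matrices without comment. In a von Neumann algebra with tracial state $\tau$, we write $\|x\|_2=\tau(x^*x)^{1/2}$.

**Fact 1** (Collins & Śniady, 2006; Mingo & Speicher, 2017). If $\Omega_k=I$ for all $k$, the normalized traces of polynomials in the $S_k/p$ converge in probability to those of free variables $w_k$. Each $w_k$ has an atom of mass $q$ at zero, and the rest of its spectrum lies in $[\{1-(1-q)^{1/2}\}^2,4]$. Free projections $P,P'$ satisfy $\tau(P\vee P')=\min\{1,\tau(P)+\tau(P')\}$.

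**Fact 2** (Chen, Garza-Vargas & van Handel, 2024, Theorem 1.1). Let $Y$ be a $K$-tuple of independent normalized $p\times p$ GOE matrices, and let $\sigma$ be a free semicircular family. Let $Q_p$ be noncommutative polynomials of bounded degree, with nonrandom matrix coefficients of size $e^{o(p)}$. Then $\|Q_p(Y)\|\le\{1+o_P(1)\}\|Q_p(\sigma)\|$.

Let $Y'$ be an independent copy of $Y$. Apply Fact 2 conditionally on $Y'$, and then apply it to $Y'$, using the exactness of $C^*(\sigma)$. For every fixed matrix-valued polynomial $Q$, this gives
$$\|Q(Y\otimes I,I\otimes Y')\|\le\|Q(\sigma\otimes1,1\otimes\sigma)\|+o_P(1),\tag{6}$$
with the minimal tensor norm on the right. The complex version of (6) is due to Belinschi & Capitaine (2022).

**Fact 3** (Dykema et al., 1997, §3). Let $P_k$ be free projections of trace $q$, and put $u_k=(P_k-q)/\{q(1-q)\}^{1/2}$. The reduced words in the $u_k$, that is, the products in which adjacent indices differ, are orthonormal. If $x$ is a combination of reduced words of length at most $\ell$, then
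$$\|x\|\le(2\ell+1)^{3/2}\max_k\|u_k\|\,\|x\|_2 .$$

### Proof of Theorem 1

*Necessity.* Suppose that $E(\Gamma\Theta-h)=0$ for all parameter values. Fix $U\in\mathcal S$. Let $D$ and $g$ be the conditional expectations of $\Gamma U$ and $\langle h,U\rangle$ given the complete sufficient statistic $S=(S_1,\ldots,S_K)$. Let $\mu$ be the image of Lebesgue measure under $X\mapsto S$. Let $\partial_D$ denote differentiation in the direction $(c_1D,\ldots,c_KD)$. Unbiasedness says that
$$\int(2\partial_D\varphi+g\varphi)\,d\mu=0\quad\text{for}\quad\varphi(S)=\exp\Big(-\tfrac12\sum_k\langle\Omega_k,S_k\rangle\Big).$$
By differentiating with respect to the $\Omega_k$, we obtain the same identity with $m(S)\varphi(S)$ in place of $\varphi$, for any polynomial $m$.

Take $m(S)=\det(A^TS_kA)$, with $A$ of size $p\times(n+1)$. This polynomial vanishes on the support of $\mu$, so $E(\partial_Dm)=0$ for all parameter values. By completeness, $\partial_Dm=0$ almost surely. This holds for all $A$ simultaneously, by continuity in $A$.

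Now choose $A=(A_0,v)$, where $A_0$ is a basis of the row space of $X_k$ and $X_kv=0$. Then $\partial_Dm=c_k\det(A_0^TS_kA_0)\,v^TDv$. Hence $D\in\mathcal D$. The dimension of $\mathcal D$ is almost surely constant. If it is zero, then $E\Gamma=0$, and the expected loss has no unique minimizer.

*Sufficiency.* Off a null set, $\Pi$ and $V^U$ are rational functions of $X$. Let $\chi$ be a nonzero polynomial that clears their denominators. Put $\Gamma=\chi^2\Pi$ and $\langle h,U\rangle=\mathrm{div}(\chi^2V^U)$. By (2), $E(\Gamma\Theta-h)=0$.

It remains to show that $E\Gamma$ is positive definite. If $\langle U,E\Gamma\,U\rangle=0$, then $U\perp\mathcal D(X)$ for almost every $X$. For invertible $A$ we have $\mathcal D(XA)=A^T\mathcal D(X)A$. By Fubini's theorem there is $D\ne0$ with $U\perp A^TDA$ for almost every $A$, and hence for every $A$. Taking $A=vw^T$ with $v^TDv\ne0$ gives $w^TUw=0$ for all $w$. So $U=0$.

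*The numerical condition.* Quadrics through generic subspaces were studied by Carlini et al. (2012). We give a short argument for the case needed here. If $Kd(d+1)<p(p+1)$, then $\mathcal D\ne\{0\}$ by counting linear equations.

For the converse we work over $\mathbb C$, which does not change the generic dimension. Forms of rank $\rho$ make up a family of dimension $\rho(2p-\rho+1)/2$. Suppose that such a form vanishes on a $d$-dimensional subspace. The image of this subspace modulo the radical of the form is isotropic, so it has some dimension $i\le i_*=\min(d,\rho/2)$. For given $i$, such subspaces have codimension
$$g(i)=(d-i)(\rho-i)+i(i+1)/2$$
in the Grassmannian, and $g(i)\ge g(i_*)$ for integers $i\le i_*$. For generic null spaces, the elements of $\mathcal D$ of rank $\rho\ge1$ therefore form a cone of dimension at most
$$F(\rho)=\rho(2p-\rho+1)/2-Kg(i_*).$$
This cone is empty if $F(\rho)<1$. For $\rho\le2d$,
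$$8F(\rho)/\rho=8p+4-4Kd-2K+(K-4)\rho .\tag{7}$$

Let $K\ge4$ and $Kd(d+1)\ge p(p+1)$. For $2d\le\rho\le p$ we have $g(i_*)=d(d+1)/2$, so $F(\rho)\le0$. The right side of (7) is nondecreasing in $\rho$. It is nonpositive at $\rho=2d$ if $2d\le p$. If $2d>p$, its value at $\rho=p$ is at most $(4-K)p+4-2K<0$. Hence $\mathcal D=\{0\}$.

Let $K=3$. If $3n\le p+1$, then $2d\ge p$, and (7) gives $F(\rho)\le\rho(2-\rho)/8<1$. If $2n>p$, then $3d(d+1)<p(p+1)$, so $\mathcal D\ne\{0\}$.

Finally, suppose that $3n\ge p+2$ and $2n\le p$. There are two independent relations $f_1+f_2+f_3=0$ and $g_1+g_2+g_3=0$ among linear forms $f_k,g_k$ in the row space of $X_k$. The form
$$f_1g_2-f_2g_1=f_2g_3-f_3g_2$$
vanishes on all three null spaces. The row spaces meet pairwise only in zero, so $f_1,g_1,f_2,g_2$ are independent and the form is nonzero. ∎

### Lemmas for the convergence rates

Let the $G_k$ be independent $p\times d$ matrices with independent $N(0,1/p)$ entries. The null space of $X_k$ is distributed as the column space of $N_k=\Omega_k^{1/2}G_k$. For $H=(H_1,\ldots,H_K)\in(\mathbb R^{d\times d})^K$, define
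$$\Phi(H)=\sum_kN_kH_kN_k^T .$$

**Lemma 1.** *Let $d/p\to q_1>0$. Suppose either that $q_1<1/(\sqrt K+1)$ and $\kappa$ is close enough to one, depending on $K$ and $q_1$, or that $q_1<\delta_0\kappa^{-2}/\sqrt K$. Then there are constants $a>0$ and $r$ such that, on an overwhelming event, $\|\Phi(H)\|_F\ge a\|H\|_F$ on a subspace of codimension at most $r$.*

*Proof.* A common congruence and a rescaling of each group change only the constants. We may therefore take $N_k=A_kG_k$ with $I\preceq A_k\preceq\kappa^{1/2}I$.

It suffices to prove the conclusion with probability $3/4$. Indeed, by Gaussian isoperimetry, $G$ then lies with overwhelming probability within Frobenius distance $\epsilon$ of a point where the conclusion holds and $\max_k\|G_k\|\le3$. Such a move changes $\Phi$ by at most $C\epsilon$ in operator norm.

*The first case.* Replacing each $A_k$ by $I$ changes $\Phi$ by $O(\kappa-1)$, with a constant depending only on $K$. So we take $A_k=I$. Deleting rows of the $G_k$ or adding columns makes the claim stronger. After increasing $q_1$ slightly, we may thus assume that $p$ and $d$ are fixed multiples of an integer $m\to\infty$.

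Step 1: free projections. Use the notation of Fact 3 with trace $q_2$, where $q_1<q_2<1/(\sqrt K+1)$. Let $z$ range over the reduced words that do not begin with $u_k$. The vectors
$$\zeta_{k,z}=q_2^{1/2}z+(1-q_2)^{1/2}u_kz$$
form an orthonormal basis of the range of $P_k$. Let $B_k=\sum h_{k,z,z'}\,\zeta_{k,z}\otimes\zeta_{k,z'}$. The coefficient of $u_lz\otimes u_lz'$ in $\sum_kB_k$ is
$$(1-q_2)h_{l,z,z'}+q_2\sum_{k\ne l}h_{k,u_lz,u_lz'} .$$
Each coordinate of $h$ occurs in at most one of the sums over $k\ne l$. Hence
$$\Big\|\sum_kB_k\Big\|_2\ge a_1\Big(\sum_k\|B_k\|_2^2\Big)^{1/2},\qquad a_1=1-q_2-q_2(K-1)^{1/2}>0.\tag{8}$$

Step 2: independent tensor factors. Choose a continuous function $\chi:\mathbb R\to[0,1]$ that equals one on a left half-line of semicircular mass greater than $q_1$, and vanishes outside a left half-line of mass $q_2$. Put $\Xi_k=\chi(\sigma_k)\otimes\chi(\sigma_k)$. Inequality (8) expresses positivity of a matrix over a minimal tensor product, so it holds in any faithful representations of the two factors. It implies
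$$(\Xi_k\Xi_l)_{k,l}\succeq a_1^2\,\mathrm{diag}(\Xi_k^2).$$
By (6) and polynomial approximation, the same holds up to $o_P(1)$ for the matrices $\chi(Y_k)\otimes\chi(Y_k')$.

The lowest $d$ eigenvectors of $Y_k$ span a uniformly distributed subspace. With probability tending to one, $\chi(Y_k)$ is the identity on this subspace. Define
$$\mathbf W(G,G')=(G_k^TG_l\otimes G_k'^TG_l')_{k,l}.$$
For independent $G$ and $G'$, it follows that $\mathbf W(G,G')\succeq a_2I$ for a constant $a_2>0$, with probability tending to one. By isoperimetry, after decreasing $a_2$, this event is overwhelming.

Step 3: equal tensor factors. We have $\Phi^T\Phi=\mathbf W(G,G)$. We compare the two matrices by the polynomial method of Chen, Garza-Vargas, Tropp & van Handel (2024). Put
$$\Delta_f(1/m)=m^{-2}E\big[\mathrm{tr}f\{\mathbf W(G,G)\}-\mathrm{tr}f\{\mathbf W(G,G')\}\big].$$
For $f(x)=x^j$, the expectation is a sum of variances of traces of words in $G$. These variances are bounded in $m$, by the Poincaré inequality. By Wick's formula, if $f$ is a polynomial of degree $j$, then $\Delta_f$ is a polynomial of degree at most $2j+2$ with a double zero at the origin.

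Choose $R$ so that both matrices satisfy $\mathrm{pr}(\|\mathbf W\|>x)\le\exp(-\delta mx^{1/2})$ for $x\ge R$. Let $T_j$ be the Chebyshev polynomial of degree $j$ on $[0,R]$. For $x\ge R$ we have $|T_j(x)|\le(4x/R)^j$. If $m\ge m_0=C_1j^2$, with $C_1$ a large integer, the event $\|\mathbf W\|>R$ therefore contributes $O(e^{-\delta m})$, and $|\Delta_{T_j}(1/m)|\le C$.

Let $B$ be the supremum of $|\Delta_{T_j}|$ on $[0,1/m_0]$. Every point of this interval is within $m_0^{-2}$ of some $1/m$ with $m\ge m_0$. Markov's polynomial inequality gives
$$B\le C+2(2j+2)^2B/m_0,$$
so $B\le2C$. Applying Markov's inequality twice more gives $|\Delta_{T_j}''|\le Cj^8$ on the interval. Hence $|\Delta_{T_j}(1/m)|\le Cj^8m^{-2}$ for $m\ge m_0$.

Take a smooth $f:[0,\infty)\to[0,1]$ that equals one on $[0,a_2/2]$ and vanishes on $[a_2,\infty)$. Its Chebyshev coefficients decay faster than any power. Truncating the series at degree $m^{1/3}$ shows that $\Delta_f(1/m)=O(m^{-2})$. By Step 2, $E\,\mathrm{tr}f(\Phi^T\Phi)=O(1)$. So, with probability $3/4$, the number of eigenvalues of $\Phi^T\Phi$ below $a_2/2$ is at most a constant $r$.

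*The second case.* Let $\Phi_k=N_k\otimes N_k$ and $\Phi_k^0=\Phi_k-E\Phi_k$. These operators agree on matrices of trace zero. Consider the subspace of codimension $K$ on which all the $H_k$ have trace zero. For small $\delta_0$, with probability tending to one, we have on this subspace
$$\|\Phi(H)\|_F^2\ge(1/4-\|\mathbf B\|)\|H\|_F^2,\qquad\mathbf B=(1_{k\ne l}\,\Phi_k^{0T}\Phi_l^0)_{k,l}.$$

We bound $\mathbf B$ by decoupling, as is done for quantum expanders (Pisier, 2014). Decoupling the indices $k\ne l$ costs a factor 4 (Vershynin, 2018, §6.1). Next, $G\otimes G-G'\otimes G'$ is distributed as $G\otimes G'+G'\otimes G$. By Jensen's inequality, decoupling each of the two tensor squares therefore costs a factor 2. Thus, for any positive integer $m$,
$$E\,\mathrm{tr}(\mathbf B\mathbf B^T)^m\le16^{2m}E\,\mathrm{tr}(\tilde{\mathbf B}\tilde{\mathbf B}^T)^m,\qquad\tilde{\mathbf B}_{kl}=N_k^{(1)T}N_l^{(2)}\otimes N_k^{(3)T}N_l^{(4)},$$
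where the $N^{(i)}$ are independent copies of $N$.

The last expectation equals $\sum_{\mathbf k}\psi(\mathbf k)^2$. Here $\mathbf k=(k_1,l_1,\ldots,k_m,l_m)$, $k_{m+1}=k_1$, and
$$\psi(\mathbf k)=E\,\mathrm{tr}\prod_{i=1}^mN_{k_i}^{(1)T}N_{l_i}^{(2)}N_{l_i}^{(2)T}N_{k_{i+1}}^{(1)} .$$
Expand $\psi$ by Wick's formula. A pairing $\pi$ with $\alpha(\pi)$ loops of row indices and $\beta(\pi)$ loops of column indices contributes at most $\kappa^{2m}p^{\alpha(\pi)-2m}d^{\beta(\pi)}$ in absolute value. It contributes only when the group labels are constant on each column loop, which happens for $K^{\beta(\pi)}$ values of $\mathbf k$. By Minkowski's inequality,
$$\Big\{\sum_{\mathbf k}\psi(\mathbf k)^2\Big\}^{1/2}\le\kappa^{2m}\sum_\pi p^{\alpha(\pi)-2m}(d\sqrt K)^{\beta(\pi)}\le\kappa^{2m}E\,\mathrm{tr}(Z^TZ'Z'^TZ)^m .$$
Here $Z$ and $Z'$ are independent $p\times\lceil d\sqrt K\rceil$ matrices with independent $N(0,1/p)$ entries.

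Take $m=\lceil\log p\rceil$. By conditioning on $Z$, we see that the last expectation is at most $p(C_0q_1\sqrt K)^m$, with $C_0$ absolute. So, with probability at least $7/8$, $\|\mathbf B\|$ is at most an absolute multiple of $\kappa^2q_1\sqrt K$. This is below $1/8$ for small $\delta_0$. ∎

**Lemma 2.** *Under the conditions of Theorem 2, there is $a>0$ such that, on an overwhelming event,*
$$\Big\|U+\sum_kB_k\Big\|_F\ge a\Big(\|U\|_F+\sum_k\|B_k\|_F\Big)\tag{9}$$
*for all matrices $B_k=P_kB_kP_k$ and all $U\in\mathcal S$ with at most $\delta p$ nonzero entries.*

*Proof.* Choose $\epsilon>0$ so that $q_1=q/(1-2\epsilon)$ satisfies the same strict inequality as $q$. In case (a), Lemma 1 for this $q_1$ defines $\kappa_0$. Fix $T\subset\{1,\ldots,p\}$ with $|T|\le\epsilon p$. Choose disjoint sets $I_1,I_2$ outside $T$, of sizes $\lfloor(1-2\epsilon)p\rfloor$ and $\lfloor\epsilon p\rfloor$. Let $N_{k,i}$ consist of the rows of $N_k$ in $I_i$, and put $\Phi_{ij}(H)=\sum_kN_{k,i}H_kN_{k,j}^T$.

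The principal submatrices of the $\Omega_k$ again belong to the class, so Lemma 1 applies to $\Phi_{11}$. It shows that $\Phi_{11}$ has at most $r$ singular values below a positive constant. Let $\mathcal V$ be the span of the corresponding right singular vectors.

Condition on the rows in $I_1$, and fix a unit vector $H\in\mathcal V$. The conditional covariance of each column of $N_{k,2}$ is at least $I/(Mp)$. So $\Phi_{21}(H)$ is distributed as
$$M^{-1/2}\sum_kG_k'H_kN_{k,1}^T$$
plus an independent matrix, where the $G_k'$ have independent $N(0,1/p)$ entries.

The displayed matrix has $|I_2|$ independent, identically distributed, centred Gaussian rows. Each row has mean squared length at least $\delta/p$, because the least singular values of the $N_{k,1}$ are bounded below. By the Paley–Zygmund and Chernoff inequalities, its Frobenius norm exceeds a positive constant with overwhelming probability. By Anderson's inequality, so does that of $\Phi_{21}(H)$. A net of bounded size extends this bound to the unit sphere of $\mathcal V$.

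Now write a general $H$ as $H'+H''$, with $H'\in\mathcal V$ and $H''\perp\mathcal V$. Then
$$\|\Phi_{11}(H)\|_F\ge\delta\|H''\|_F,\qquad\|\Phi_{21}(H)\|_F\ge\delta\|H'\|_F-C\|H''\|_F .$$
Hence $\|U+\Phi(H)\|_F\ge\delta\|H\|_F$ for every $U$ supported on $T\times T$. Since $\|N_kH_kN_k^T\|_F\le C\|H_k\|_F$, the triangle inequality gives (9) for such $U$. A union bound over the sets $T$ of size $\lfloor\delta'p\rfloor$, with $\delta'$ small, completes the proof. ∎

Let $\mathcal G$ be the overwhelming event on which (9) holds and the $n$ singular values of each $X_k$ lie in $[\delta p^{1/2},Cp^{1/2}]$. Define the linear functional
$$\xi(U)=\mathrm{div}\,V^U-\langle\Theta,\Pi U\rangle .$$

**Lemma 3.** *If $\|U\|_F\le1$ and $|t|\le\delta p$, then $E(1_{\mathcal G}\,e^{t\xi(U)})\le\exp(Ct^2/p)$.*

*Proof.* We use a change of variables in the manner of Ramer (1974). Write $V=V^U$.

On $\mathcal G$, (9) shows that $\Psi$ has the largest possible rank, $Kd(d+1)/2$, and that its nonzero eigenvalues are at least $a^2$. These properties and the singular value bounds persist, with other constants, within distance $\delta p^{1/2}$ of $\mathcal G$. In this neighbourhood, (5) gives, for any direction $Y=(Y_k)$,
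$$\|V\|_F\le Cp^{-1/2},\qquad\|\partial_YV\|_F\le Cp^{-1}\max_k\|Y_k\| .$$
So the Jacobian satisfies $\|\nabla V\|\le C/p$. Averaging over a standard Gaussian $Y$ also gives
$$\|\nabla V\|_F^2=E_Y\|\partial_YV\|_F^2\le C/p .$$

Let $|t|\le\delta p$, with $\delta$ small. The map $X\mapsto X+tV(X)$ is injective on $\mathcal G$. Indeed, two points with the same image are joined by a segment inside the neighbourhood, and $\|t\nabla V\|\le1/2$ there. The power series of the logarithm gives
$$\log\det(I+t\nabla V)\ge t\,\mathrm{div}\,V-t^2\|\nabla V\|_F^2 .$$
If $\varphi$ is the density of the data, then (1) gives
$$\log\varphi(X+tV)-\log\varphi(X)\ge-t\langle\Theta,\Pi U\rangle-Mt^2\|V\|_F^2/2 .$$
The lemma follows from $\int_{\mathcal G}\varphi(X+tV)\det(I+t\nabla V)\,dX\le1$. ∎

### Proof of Theorem 2

The orthogonal complement of $\mathcal D$ consists of the sums $\sum_kB_k$ with symmetric $B_k=P_kB_kP_k$. So (9) gives $\|\Pi U\|_F\ge a\|U\|_F$ whenever $U$ has at most $\delta p$ nonzero entries. Since $\hat\theta-\theta=\xi(J)/\|\Pi J\|_F^2$, part (ii) follows from Lemma 3.

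For part (i), apply Lemma 3 to the matrices $(e_ie_j^T+e_je_i^T)/2$. With probability at least $1-1/p$, the event $\mathcal G$ holds and $|\xi(U)|\le\lambda\|U\|_1/2$ for all $U$. Since
$$L(\Theta+U)-L(\Theta)=\tfrac12\|\Pi U\|_F^2-\xi(U),$$
the objective in (4) is then coercive and has a minimizer.

The rest is the usual lasso argument (Bickel et al., 2009). Let $U=\hat\Theta-\Theta$, and let $A$ be the support of $\Theta$. Comparing objective values gives
$$\|\Pi U\|_F^2\le3\lambda\|U_A\|_1-\lambda\|U_{A^c}\|_1,\qquad\text{and hence}\qquad\|U\|_1\le4s^{1/2}\|U\|_F .$$
Let $U'$ retain the entries of $U$ that exceed $\|U\|_1/(\delta p)$ in absolute value. It has at most $\delta p$ nonzero entries, and
$$\|U-U'\|_F^2\le16s\|U\|_F^2/(\delta p).$$
If $s/p$ is small enough, then $\|\Pi U\|_F\ge a\|U'\|_F-\|U-U'\|_F\ge a\|U\|_F/2$. Therefore $\|U\|_F\le12\lambda s^{1/2}/a^2$. ∎

### A lemma for the lower bounds

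Choose $\omega_k\in(1/M,M)$ with $\sum_kc_k\omega_k=0$. Put $\hat x_k=S_k/(c_kp)$ and $x_k=w_k/(c_k\omega_k)$, with $w_k$ as in Fact 1. Let $\mathcal B$ be the unital von Neumann algebra generated by the differences $x_k-x_l$.

**Lemma 4.** *If $x_1\in\mathcal B$, then the conclusion of Theorem 3 holds for every $\kappa>1$.*

*Proof.* Fix $t,\eta>0$. There is a real noncommutative polynomial $f$ in the differences $x_k-x_K$ such that $\|f(x)-x_1\|_2<\eta$. We construct two priors whose log likelihood ratio is essentially a multiple of one entry of $f(\hat x)-\hat x_1$.

Step 1: linearization. We use a simple form of the linearization trick (Haagerup & Thorbjørnsen, 2005). To each monomial of $f$, of degree $\ell$, attach a path with $\ell$ edges, labelled by the successive indices of the monomial. Let $m$ be the total number of vertices of these disjoint paths. For $k<K$, let $Q_k$ be $\epsilon$ times the adjacency matrix of the edges labelled $k$. Put $Q_K=-\sum_{k<K}Q_k$, and for $\alpha,\beta\in\mathbb R^m$ define
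$$\mathbf L=I+\sum_k\hat x_k\otimes Q_k,\qquad r_{\alpha\beta}=(I\otimes\alpha)^T\mathbf L^{-1}(I\otimes\beta).$$

Suppose that $\max_k\|S_k\|\le5Mp$. By the Neumann series, the block of $\mathbf L^{-1}$ that joins the two ends of a path equals $(-\epsilon)^\ell$ times its monomial, plus $O(\epsilon^{\ell+1})$. For sufficiently small $\epsilon$, there are therefore $\alpha,\beta$, not depending on $p$, such that
$$\mathbf L\succeq I/2,\qquad\|r_{\alpha\beta}-f(\hat x)\|\le\eta .$$
Put $F=r_{\alpha\beta}-\hat x_1$.

Step 2: the priors. Let $\theta=tp^{-1/2}$. For $W\in\mathbb R^{p\times m}$ with $\|W\|\le2$, put
$$\Omega_k^\pm(W)=\omega_kI+c_k^{-1}\big(WQ_kW^T\pm1_{k=1}\,\theta J\big).$$
The contrast is $\pm\theta J$, because $\sum_kQ_k=0$. For small $\epsilon$ and large $p$, these parameters lie in $\mathcal C_\pm(t)$. Give $W$ the density proportional to
$$1_{\|W\|\le2}\prod_k\{\det\Omega_k^\pm(W)\}^{-n/2}\exp\big(-p\|W\|_F^2/2+p\langle\mu_\pm,W\rangle\big),$$
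where $\mu_\pm=\theta^{1/2}(e_1\alpha^T\pm e_2\beta^T)$. Reflection of the second coordinate exchanges the two priors, so their normalizing constants agree. Let $g_\pm$ be the two marginal densities of the data.

Let $\mathcal E$ be the event that $\max_k\|S_k\|\le5Mp$ and $\|F\|_F\le3\eta p^{1/2}$. It is invariant under the rotations $(X_k)\mapsto(X_kO)$. Under either prior, the data can be coupled with data having $\Omega_k=\omega_kI$ so that the two versions of each $\hat x_k$ differ by a matrix of bounded rank and, with high probability, bounded norm. Fact 1 then shows that $\mathcal E$ has probability tending to one under $g_\pm$.

Step 3: the marginal densities. The determinants in the prior cancel those in the likelihood. On $\mathcal E$, what remains is a Gaussian integral in $W$, with mean $\mathbf L^{-1}\mu_\pm$ and covariance $\mathbf L^{-1}/p\preceq2I/p$. The mean tends to zero, so the restriction $\|W\|\le2$ changes the integral by a factor $1+o(1)$. Hence, uniformly on $\mathcal E$,
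$$g_\pm=\{1+o(1)\}\,g_0\exp\Big[\tfrac12tp^{1/2}\{(r_{\alpha\alpha})_{11}+(r_{\beta\beta})_{22}\}\pm tp^{1/2}F_{12}\Big],$$
where $g_0$ is rotation invariant and is the same for both signs.

Step 4: averaging over rotations. On each orbit in $\mathcal E$, the pair $(e_1,e_2)$ is replaced by a uniformly distributed orthonormal pair $(u,v)$. Let $\nu$ be the law on such pairs with density proportional to
$$\exp\{\tfrac12tp^{1/2}(u^Tr_{\alpha\alpha}u+v^Tr_{\beta\beta}v)\},$$
and put $\zeta=tp^{1/2}u^TFv$. Since $\cosh\zeta\ge1$, the total variation distance between $g_+$ and $g_-$ is at most $\sup E_\nu|\sinh\zeta|+o(1)$, where the supremum is over orbits in $\mathcal E$.

The density of $\nu$ and the function $e^{|\zeta|}$ are at most $\exp\{O(p^{1/2})\}$. Under the uniform law, the event $\|F^Tu\|>4\eta$ has probability exponentially small in $p$. Its contribution is therefore negligible.

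Given $u$, the vector $v$ lies on a sphere of Ricci curvature $p-3$. Its log density is even and has Hessian $O(p^{1/2})$. The Bakry–Émery criterion and Herbst's argument (Bakry et al., 2014, Ch. 5) give, for large $p$,
$$E_\nu(e^{z^Tv}\mid u)\le\exp(\|z\|^2/p).$$
When $\|F^Tu\|\le4\eta$, it follows that
$$E_\nu(\sinh^2\zeta\mid u)\le\{\exp(64t^2\eta^2)-1\}/2 .$$
Let $p\to\infty$ and then $\eta\to0$. The total variation distance becomes arbitrarily small, which proves the lemma. ∎

### Proof of Theorem 3

Let $b_k$ be the trace-preserving conditional expectation of $x_k$ onto $\mathcal B$. The element $y=x_k-b_k$ does not depend on $k$. It is orthogonal to $\mathcal B$, and in particular $\tau(y)=0$. By Lemma 4, it suffices to choose the $\omega_k$ so that $y=0$. In this proof $P_k$ denotes the kernel projection of $x_k$, and $v_k=P_k-q$.

*An operator on words.* Fix a set $\mathcal K$ of $N\ge3$ groups. The trace-zero part of $L^2$ of the free product is an orthogonal sum over index sequences $(i_1,\ldots,i_\ell)$ with distinct neighbours. Each summand is spanned by products of centred functions of $x_{i_1},\ldots,x_{i_\ell}$. For $z$ in such a summand, put $\mathcal K_z=\mathcal K\setminus\{i_1,i_\ell\}$ and
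$$\Lambda_kz=\frac{1_{k\in\mathcal K_z}}{q^2|\mathcal K_z|}\,z .$$
Extend $\Lambda_k$ linearly. Expanding $P_k=q+v_k$ gives
$$\sum_{k\in\mathcal K}P_k(\Lambda_kz)P_k=z+\mathcal Tz,\tag{10}$$
where
$$\mathcal Tz=q\sum_kv_k(\Lambda_kz)+q\sum_k(\Lambda_kz)v_k+\sum_kv_k(\Lambda_kz)v_k .$$

The terms within each sum are orthogonal. The third sum consists of words with equal end indices, and the first two consist of words with distinct end indices. So the third is orthogonal to the first two. We also have $\|v_k\|_2^2=q(1-q)$ and $\sum_k\|\Lambda_kz\|_2^2\le\|z\|_2^2/\{q^4(N-2)\}$. The norm $\varrho$ of $\mathcal T$ on $L^2$ therefore satisfies
$$\varrho^2\le\frac{4q^3(1-q)+q^2(1-q)^2}{q^4(N-2)}=\frac{(1-q)(1+3q)}{q^2(N-2)}.\tag{11}$$

*Part (a).* The hypothesis forces $K\ge5$. Relabel the groups so that $c_1c_2<0$, and take $\mathcal K=\{3,\ldots,K\}$. The right side of (11) is below one exactly when $Kq^2>(1+q)^2$, which is the hypothesis on $q$.

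Apply (10) to $z=(I+\mathcal T)^{-1}y$, and take the inner product with $y$. This gives
$$\|y\|_2\le C\sum_{k\ge3}\|P_kyP_k\|_2 .\tag{12}$$
In this part, constants depend only on $q$ and the contrast.

Take $\omega_k=1$ for $k\ge3$, and take $\omega_1$ large. Determine $\omega_2>0$ from $\sum_kc_k\omega_k=0$. Then $\|y\|\le2\|x_1\|\le C/\omega_1$.

For $k\ge3$, zero is an isolated point of the spectrum of $x_k$. Let $\hat P_k\in\mathcal B$ be the spectral projection of $b_k=x_k-y$ for the part of its spectrum near zero. The Riesz integral formula gives
$$\|\hat P_k-P_k\|\le C\|y\|,\qquad\|\hat P_k-P_k\|_2\le C\|y\|_2 .$$
Since $y\perp\hat P_kb_k\hat P_k$, we have $\|\hat P_ky\hat P_k\|_2^2=\tau(y\hat P_kx_k\hat P_k)$. By the Cauchy–Schwarz inequality,
$$\|\hat P_ky\hat P_k\|_2\le\|\hat P_kx_k\hat P_k\|_2=\|(\hat P_k-P_k)x_k(\hat P_k-P_k)\|_2\le C\|y\|\,\|y\|_2 .$$
The same bound follows for $\|P_kyP_k\|_2$. Then (12) gives $\|y\|_2\le C\|y\|_2/\omega_1$. So $y=0$ once $\omega_1$ is large enough, and this choice of the $\omega_k$ determines $M_0$.

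*Part (b).* The hypothesis forces $K>3600$. Additional observations can only help a test, so we may assume that $q=30/\sqrt K<1/2$. Take all $\omega_k=1$. Let $\mathcal K$ be the set of groups whose coefficients have the majority sign, which we may take to be positive. Then $N\ge1800$ and $Nq^2\ge450$, and (11) gives $\varrho\le0.055$.

Put $z_0=\sum_{k\in\mathcal K}v_k$, so that $\|z_0\|_2\le(Nq)^{1/2}$, and define
$$H_k=P_k-\sum_{j\ge0}P_k\{\Lambda_k(-\mathcal T)^jz_0\}P_k\qquad(k\in\mathcal K).$$
By (10), $\sum_kH_k=Nq$. The $j$th term of the series is a combination of reduced words in the $u_l$ of length at most $2j+3$. Its $L^2$-norm is at most $\varrho^j(Nq)^{1/2}/\{q(N-2)\}$. Since $\|u_l\|\le q^{-1/2}$, Fact 3 gives
$$\|H_k-P_k\|\le\frac{N^{1/2}}{q(N-2)}\sum_{j\ge0}(4j+7)^{3/2}(0.055)^j\le\frac{20.8}{21.1}<1 .$$
As $H_k=P_kH_kP_k$, we conclude that $H_k\succeq0$ and $H_kx_k=0$.

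For $k\in\mathcal K$ we have $x_k\succeq0$, and hence $b_k\succeq0$. Moreover,
$$\sum_k\tau(H_kb_k)=-\sum_k\tau(H_ky)=-Nq\,\tau(y)=0 .$$
Every term on the left is nonnegative, so $H_kb_k=0$ for each $k$. Therefore $H_ky=0$, and summing over $k$ gives $y=0$.

*Part (c).* Take all $\omega_k=1$, and put $R_k=1-P_k$. These projections have trace $1-q<1/3$. By Fact 1, the join of any two of them has trace $2(1-q)$, and the join of any three has trace $3(1-q)$.

In particular, $R_k\wedge R_l=0$ for $k\ne l$. So the support projection of $x_k-x_l$ is $R_k\vee R_l$, which therefore belongs to $\mathcal B$. Comparing traces gives
$$(R_1\vee R_2)\wedge(R_1\vee R_3)=R_1 .$$
Hence $P_1\in\mathcal B$, and likewise $P_2\in\mathcal B$. For $k=1,2$, the element $P_ky=-P_kb_k$ lies in $\mathcal B$ and is orthogonal to $\mathcal B$, so it vanishes. Since $P_1\vee P_2=1$, we obtain $y=0$. ∎

## References

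Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Belinschi, S. & Capitaine, M. (2022). Strong convergence of tensor products of independent G.U.E. matrices. arXiv:2205.07695.

Bickel, P. J., Ritov, Y. & Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–32.

Carlini, E., Catalisano, M. V. & Geramita, A. V. (2012). Subspace arrangements, configurations of linear spaces and the quadrics containing them. *J. Algebra* 362, 70–83.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A. & van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Chen, C.-F., Garza-Vargas, J. & van Handel, R. (2024). A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

Collins, B. & Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264, 773–95.

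Danaher, P., Wang, P. & Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Statist. Soc.* B 76, 373–97.

Dykema, K., Haagerup, U. & Rørdam, M. (1997). The stable rank of some free product C\*-algebras. *Duke Math. J.* 90, 95–121.

Gao, F. & Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. arXiv:2011.13624.

Guo, J., Levina, E., Michailidis, G. & Zhu, J. (2011). Joint estimation of multiple graphical models. *Biometrika* 98, 1–15.

Haagerup, U. & Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. Math.* 162, 711–75.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

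Mingo, J. A. & Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.

Pisier, G. (2014). Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16, 1183–219.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 166–87.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuan, H., Xi, R., Chen, C. & Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* 104, 755–70. arXiv:1511.09188.

Zhang, T. & Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* 101, 103–20.

Zhao, B., Ma, C. & Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., Cai, T. T. & Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101, 253–68.
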